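# Emergency Inventory Pre-Positioning on Damaged Road Networks: An Exact Min-Max Robust Formulation Parameterized by Bottleneck Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ni, Shu and Song (2018) solve a min-max robust pre-positioning model by enumerating extreme scenarios, whose number grows exponentially with three uncertainty budgets. They avoid enumeration only in special cases of deprivation cost minimization on an uncapacitated network. For an arbitrary network with $n$ nodes and arbitrary integer budgets, we give an exact mixed integer formulation of size $\ell^{O(\kappa+1)}n^{O(1)}$. Here $\ell$ counts the candidate dual prices. The bottleneck width $\kappa$ is the sum of the road budget, a ratio of total flow to road capacity, and the number of roads that are one-way, low in capacity, or costly to use. The budgets for demands and usable inventories no longer appear as exponents. For the deprivation cost on two-way roads, with a common shortage penalty and no fixed, transportation or surplus costs, we obtain a linear program of size $2^{O(\kappa)}n^{O(1)}$. In that setting, linear descriptions of the worst-case cost can require size $2^{\Omega(\sqrt\kappa)}$.

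**Keywords:** disaster relief; inventory pre-positioning; min-max robust optimization; extended formulation; important separators

## 1 Introduction

An earthquake creates demand for relief supplies, destroys part of the stock held for it, and blocks the roads along which the rest must travel. Ni, Shu and Song (2018) capture these three effects in a two-stage robust model with uncertainty budgets $\gamma_d$, $\gamma_\rho$ and $\gamma_u$.

They prove two theorems. Their Theorem 2 replaces the uncertainty sets by their vertices. Even after the pruning in their Proposition 3, a network with $n$ nodes and link set $A$ needs one copy of the delivery problem for each of at least

$$\binom n{\gamma_d}\binom n{\gamma_\rho}\binom{|A|}{\gamma_u}\tag{1}$$

scenarios. This number is polynomial for fixed budgets and exponential in general. Their Theorem 5 minimizes the deprivation cost in closed form. It assumes a strongly connected network without capacities, so no road can be damaged or congested. For $0<\gamma_\rho<n$, it also needs one of three uniformity conditions on the usable proportions.

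Other exact and efficient methods for budgeted two-stage models rely on special structure. Atamtürk and Zhang (2007) show that separation for robust network flows is NP-hard, but tractable on arborescences and totally ordered graphs. Simchi-Levi et al. (2019) prove affine policies optimal for a pre-positioning model on trees. Ardestani-Jaafari and Delage (2016) give an exact reformulation of a multi-item newsvendor problem. More general methods either lack a polynomial iteration bound (Zeng and Zhao, 2013) or are approximate (El Housni and Goyal, 2021).

The closest techniques come from Minimum Bisection, the problem of halving a graph by deleting $k$ edges. Cygan et al. (2019) proved it fixed-parameter tractable, and Cygan et al. (2021) reduced the time to $2^{O(k\log k)}n^{O(1)}$. Anand et al. (2026) and Kumabe (2026) recently reached $2^{O(k)}n^{O(1)}$. The robust model raises two further difficulties. First, a worst case is certified by a whole chain of small cuts, whose union can be large. Second, the node weights depend on the inventory decision, so one representation must serve all weights at once.

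This paper makes the following contributions.

- We represent all labelings of a graph by $\ell$ ordered labels in which *each threshold* cuts at most $k$ edges. The representation has size $\ell^{O(k)}n^{O(1)}$ (Theorem 2). Such a labeling can cut $(\ell-1)k$ edges in total, so a bound exponential in the total cut size would be exponential in $\ell$. Ours is polynomial in $\ell$ for fixed $k$ and single-exponential in $k$ for fixed $\ell$.

- We derive an exact formulation of the robust model of size $\ell^{O(\kappa+1)}n^{O(1)}$, where $\kappa$ is the bottleneck width and $\ell$ is the number of price levels (Theorem 3). It covers any topology, all three uncertainties with integer budgets, facility capacities and fixed costs.

- We solve the deprivation cost model, with a common shortage penalty, on two-way roads of uncertain capacity (Corollary 4). If an undamaged road can carry the total demand, the size (1) is replaced by $2^{O(\gamma_u)}n^{O(1)}$, whatever $\gamma_d$ and $\gamma_\rho$ are. No linear description of the worst-case cost has size polynomial in both $n$ and $\gamma_u$ (Proposition 5).

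Every road with a positive transportation cost adds one to $\kappa$. Our bound is therefore useful only when few roads carry such a cost. Theorem 5 of Ni et al. (2018) assumes that none do.

Section 2 recalls the model and Section 3 states the results. Section 4 evaluates $\kappa$ on the data of Ni et al. (2018), and Section 5 concludes. Proofs are in Appendix A.

## 2 Model Formulation

Let $N$ be a set of $n$ nodes and $A$ a set of directed links. A *road* is an unordered pair of nodes joined by at least one link, and $G$ is the undirected graph of roads. For $S\subseteq N$, let $\delta(S)$ be the number of roads with exactly one end in $S$. All data are nonnegative rationals, and usable proportions are at most one.

Before the disaster, the planner opens facilities $\mathbf y$ and places inventories $\mathbf r$ by solving

$$
\begin{aligned}
\min_{\mathbf y,\mathbf r}\quad&\sum_{i\in N}(F_iy_i+h_ir_i)+\overline{\mathcal Q}(\mathbf r)\\
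\text{s.t.}\quad&\sum_{i\in N}r_i=R,\qquad 0\le r_i\le M_iy_i,\quad y_i\in\{0,1\}\quad\forall i\in N.
\end{aligned}\tag{2}
$$

Here $\overline{\mathcal Q}(\mathbf r)$ is the largest post-disaster cost over demands $\mathbf d\in D$, usable proportions $\boldsymbol\rho\in P$ and link capacities $\mathbf u\in U$. That cost is

$$
\begin{aligned}
\mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho,\mathbf u)=\min\quad&\sum_{(i,j)\in A}c_{ij}x_{ij}+\sum_{i\in N}(q_i^+z_i^++q_i^-z_i^-)\\
\text{s.t.}\quad&\rho_ir_i+\sum_{j:(j,i)\in A}x_{ji}-\sum_{j:(i,j)\in A}x_{ij}-z_i^++z_i^-=d_i\quad\forall i\in N,\\
&\mathbf 0\le\mathbf x\le\mathbf u,\qquad \mathbf z^+,\mathbf z^-\ge\mathbf 0.
\end{aligned}\tag{3}
$$

Each uncertain parameter has a lower bound, a most likely value and an upper bound, marked by the superscripts $L$, $M$ and $U$. In the set $D$, each demand moves from its most likely value a fraction $\eta_i\in[0,1]$ of the way to one of its bounds, and $\sum_i\eta_i\le\gamma_d$. The sets $P$ and $U$ are defined likewise. The budgets are integers with $\gamma_d,\gamma_\rho\le n$ and $\gamma_u\le|A|$.

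A *scenario* sets every parameter to one of its three marked values. At most $\gamma_d$ demands, $\gamma_\rho$ proportions and $\gamma_u$ capacities may *deviate*, that is, differ from the most likely value. By Proposition 1 and Theorem 2 of Ni et al. (2018), $\overline{\mathcal Q}(\mathbf r)$ is attained at a scenario.

## 3 Analysis of the Robust Model

We first show that only a restricted class of dual solutions matters. We then represent that class compactly and turn the representation into linear constraints.

### 3.1 Bottleneck Width and Price Levels

By linear programming duality, $\mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho,\mathbf u)$ is the maximum of

$$\Phi(\boldsymbol\alpha)=\sum_{i\in N}(d_i-\rho_ir_i)\alpha_i-\sum_{(i,j)\in A}u_{ij}(\alpha_j-\alpha_i-c_{ij})^+\tag{4}$$

over the prices satisfying $-q_i^+\le\alpha_i\le q_i^-$ for all $i$.

If all $q_i^+$ are zero, let $B=\max_{\mathbf d\in D}\sum_id_i$. Otherwise, let $B$ be the larger of this number and $R$. Fix any $u_*>0$. A road is *regular* if it has links in both directions, each with zero cost and most likely capacity at least $u_*$. Let $E_0$ be the set of all other roads. The *bottleneck width* is

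$$\kappa=\gamma_u+\lfloor B/u_*\rfloor+|E_0|,\tag{5}$$

and $u_*$ may be chosen to minimize it. A capacity above $B$ never binds (see Appendix A.1), so an uncapacitated link is entered with capacity $B+1$.

The set $\Lambda$ of *price levels* consists of the numbers $b+\sum_es_e$, where the sum is over roads. Here $b\in\{-q_i^+,q_i^-:i\in N\}$, and $s_e$ is zero or plus or minus the cost of a link on $e$. Put $\ell=\max\{2,|\Lambda|\}$. Without transportation costs $\ell\le2n$, and $\ell=2$ if, in addition, all nodes have the same penalties.

A labeling $\boldsymbol\alpha:N\to\Lambda$ is *$k$-narrow* if $\delta(\{i:\alpha_i>\tau\})\le k$ for every real $\tau$.

**Proposition 1** *For every scenario and every $\mathbf r\ge\mathbf 0$ with $\sum_ir_i=R$, the dual problem has an optimal solution that takes values in $\Lambda$ and is $\kappa$-narrow.*

The proof is in Appendix A.1. A price gap across a regular road means that the road is saturated, and a limited total flow can saturate only a few undamaged roads of any one threshold cut.

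### 3.2 A General Framework for Narrow Labelings

In this subsection, $G$ is any simple undirected graph and $\Lambda$ is any finite set of real labels.

An *atom* is either a node with a label, or a road with a label for each end. The *trace* of a labeling of $Z\subseteq N$ consists of the atoms it determines, one for each node of $Z$ and one for each road inside $Z$.

A *circuit* is an acyclic network of gates with one output. Each gate is an atom, a *choice* among its inputs, or a *join* of two inputs. A *derivation* of a gate recursively follows one input of each choice and both inputs of each join. It yields the multiset of atoms reached. This is a variant of the decomposable circuits of Darwiche (2001).

**Theorem 2** *Let $k\ge1$ and $\ell=\max\{2,|\Lambda|\}$. A circuit of size $\ell^{O(k)}n^{O(1)}$ can be constructed deterministically in time $\ell^{O(k)}n^{O(1)}$ such that*

*(a) every derivation of its output yields the trace of some labeling $N\to\Lambda$; and*

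*(b) the trace of every $k$-narrow labeling is yielded by some derivation of its output.*

The circuit may also yield labelings that are not narrow, which is harmless for our purpose.

The proof, in Appendix A.2, uses three existing tools. The first is important separators (Marx, 2006). The second is their random sampling (Marx and Razgon, 2014), in the form given by Lokshtanov and Marx (2013). The third is a hierarchy in the spirit of the unbreakable decompositions of Cygan et al. (2019, 2021).

Two observations adapt these tools to narrow labelings. In each set of the hierarchy, the labeling is constant outside a subset of boundary $O(k)$, however many labels it uses. Moreover, intersecting that subset with the side of an important separator cannot increase its boundary. Hence boundaries do not accumulate along the recursion.

### 3.3 Solving the Model

Apply Theorem 2 with $k=\max\{1,\kappa\}$. Delete every node atom $(i,\lambda)$ with $\lambda\notin[-q_i^+,q_i^-]$, and then every gate left without a derivation. We convert the remaining circuit into constraints by the method of Martin et al. (1990).

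Let $\boldsymbol\gamma=(\gamma_d,\gamma_\rho,\gamma_u)$. A *realization* of an atom assigns marked values to its uncertain parameters. Its *usage* is the vector in $\mathbb Z_+^3$ counting the deviations of each type. Its *value* is defined as follows.

- For a node atom $(i,\lambda)$, the value is $(d_i-\rho_ir_i)\lambda$.
- For a road atom, the value is $-\sum u_{ij}(\lambda_j-\lambda_i-c_{ij})^+$. The sum is over the links $(i,j)$ of the road, and $\lambda_i,\lambda_j$ are the labels of its ends.

Each atom has at most nine realizations, and each value is affine in $\mathbf r$. Introduce a free variable $w_{v,\mathbf g}$ for every gate $v$ and every integer vector $\mathbf 0\le\mathbf g\le\boldsymbol\gamma$. Impose

$$
\begin{aligned}
w_{v,\mathbf g}&\ge\operatorname{value}(\xi)&&\text{if $v$ is an atom with a realization $\xi$ of usage}\le\mathbf g,\\
w_{v,\mathbf g}&\ge w_{v',\mathbf g}&&\text{if $v$ is a choice with input $v'$},\\
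w_{v,\mathbf g}&\ge w_{v',\mathbf g'}+w_{v'',\mathbf g-\mathbf g'}&&\text{if $v$ joins $v'$ and $v''$, for all }\mathbf 0\le\mathbf g'\le\mathbf g,\\
\theta&\ge w_{\mathrm{output},\boldsymbol\gamma}.
\end{aligned}\tag{6}
$$

**Theorem 3** *For every instance of model (2), system (6) has $\ell^{O(\kappa+1)}n^{O(1)}$ variables and constraints. It can be constructed in time $\ell^{O(\kappa+1)}$ times a polynomial in the input length. For $\mathbf r\ge\mathbf 0$ with $\sum_ir_i=R$, it has a solution $\mathbf w$ if and only if $\theta\ge\overline{\mathcal Q}(\mathbf r)$.*

*Consequently, replacing $\overline{\mathcal Q}(\mathbf r)$ by $\theta$ in (2) and adding (6) gives an equivalent mixed integer linear program whose only integer variables are $\mathbf y$.*

The proof is in Appendix A.3. The budgets now enter (6) as the ranges of three counters. When $\kappa$ is bounded we have $\ell=O(n)$, so the size is polynomial for all $\gamma_d$ and $\gamma_\rho$ and all node-specific penalties.

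### 3.4 Minimizing the Deprivation Cost

The deprivation cost measures the suffering caused by unmet demand. Ni et al. (2018) model it by a common shortage penalty and disregard economic costs. We call (2) a *deprivation model* if every road is two-way with positive most likely capacities, and

$$F_i=q_i^+=0,\qquad q_i^-=q,\qquad c_{ij}=0$$

for all nodes and links. Handling costs, facility capacities and uncertain road capacities are all allowed.

Here $\Lambda=\{0,q\}$, and we may take $\mathbf y=\mathbf 1$. Choosing $u_*=\min_{(i,j)\in A}u_{ij}^M$ makes $E_0$ empty. Theorem 3 therefore gives the following result.

**Corollary 4** *A deprivation model is equivalent to a linear program of size $2^{O(\kappa)}n^{O(1)}$, where $\kappa=\gamma_u+\lfloor B/u_*\rfloor$. It is solvable exactly in time $2^{O(\kappa)}$ times a polynomial in the input length, which is polynomial when $\kappa=O(\log n)$. If all most likely capacities exceed $B$, then $\kappa=\gamma_u$.*

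The dependence on $\kappa$ cannot be made polynomial. The next bound needs no complexity assumption and is proved in Appendix A.4.

**Proposition 5** *For every integer $s\ge2$, there is a deprivation model with $O(s^2)$ nodes, $\gamma_d=\gamma_\rho=0$ and $\kappa=\gamma_u=3\binom s2$ that has the following property. Every linear system whose projection onto $(\mathbf r,\theta)$ is*

$$\Big\{(\mathbf r,\theta):\mathbf r\ge\mathbf 0,\ \sum_ir_i=R,\ \theta\ge\overline{\mathcal Q}(\mathbf r)\Big\}$$

*has at least $(3/2)^s-1$ inequalities.*

For completeness, we also remove the uniformity conditions from the closed form of Ni et al. (2018). The formula is the water-filling solution known from security games (Kiekintveld et al., 2009), and we claim no novelty for it. Appendix A.5 gives the short proof.

**Proposition 6** *Suppose that the network is strongly connected, with no capacities on nodes or links. Suppose that $F_i=h_i=q_i^+=0$, $c_{ij}=0$ and $\Delta_i:=\rho_i^M-\rho_i^L>0$ throughout. Define*

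$$\nu=\min\Big\{t\ge\max_i\rho_i^L:\ \sum_i\frac{(\rho_i^M-t)^+}{\Delta_i}\le\gamma_\rho\Big\}.$$

*If $\nu=\max_i\rho_i^L$, it is optimal to place all inventory at a node maximizing $\rho_i^L$. Otherwise, it is optimal to divide $R$ among the nodes with $\rho_i^M\ge\nu$ in proportion to $1/\Delta_i$.*

## 4 The Case Study Revisited

Consider the capacitated data of Ni et al. (2018) under the deprivation objective. Their Yushu network has 13 nodes, demands with mean 100 and standard deviation 10, and road capacities with mean 300. Whenever the sampled demand bounds are at most 150 and the most likely capacities are at least 280, we get $\kappa\le\gamma_u+6$.

Their larger random networks have mean capacities of at least $20n$. Whenever the demand bounds are at most 150 and the most likely capacities are at least $19n$, we get $\kappa\le\gamma_u+7$. This bound does not depend on $n$, $\gamma_d$ or $\gamma_\rho$.

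Thus the bottleneck width stays bounded under the scaling used in their experiments. The constants in our exponents are large, however, and we have not implemented the formulation. We claim no practical speedup at these sizes.

## 5 Conclusions

The min-max robust pre-positioning model has an exact formulation whose size is polynomial whenever the bottleneck width is bounded. For the deprivation model the dependence on the width is single-exponential, with road damage, facility capacities and arbitrary integer node budgets all included.

Three questions remain. The first is to close the gap between $2^{\Omega(\sqrt\kappa)}$ and $2^{O(\kappa)}$. The second is whether the base $\ell$ is necessary for node-specific penalties. The third is to find comparable guarantees when most roads carry a transportation cost.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

*Proof:* The optimal dual solutions form a nonempty compact set. Choose one, $\boldsymbol\alpha$, that maximizes $\sum_i\alpha_i$.

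Call a road *tight* if one of its links $(i,j)$ satisfies $\alpha_j-\alpha_i=c_{ij}$. Suppose that some component of the graph of tight roads has no node whose price is at a bound. Adding a small $\varepsilon$ of either sign to the prices in that component preserves feasibility, and $\Phi$ is affine in $\varepsilon$. By optimality $\Phi$ is constant in $\varepsilon$, so taking $\varepsilon>0$ contradicts the choice of $\boldsymbol\alpha$. Hence every node is joined by a simple path of tight roads to a node at a bound, and its price lies in $\Lambda$.

Now fix $\tau$ and let $S=\{i:\alpha_i>\tau\}$. Let $A_S$ be the set of links $(i,j)$ with $i\notin S$, $j\in S$ and $\alpha_j-\alpha_i>c_{ij}$. We claim that

$$\sum_{(i,j)\in A_S}u_{ij}\le B.\tag{7}$$

Suppose first that $\tau\ge0$. The prices on $S$ are positive, so lowering them by a small $\varepsilon>0$ is feasible. This raises the term of each link in $A_S$ by $\varepsilon u_{ij}$ and leaves the other link terms unchanged. It lowers the node terms by $\varepsilon\sum_{i\in S}(d_i-\rho_ir_i)\le\varepsilon B$. Optimality gives (7).

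Suppose next that $\tau<0$. If all $q_i^+$ are zero, then $S=N$ and $A_S$ is empty. Otherwise, raise the prices on $N\setminus S$, which are negative, by a small $\varepsilon$. The link terms change as before, and the node terms fall by at most $\varepsilon\sum_i\rho_ir_i\le\varepsilon R\le\varepsilon B$. Again (7) follows.

Every regular road leaving $S$ contributes a link to $A_S$. At most $\gamma_u$ of these links deviate, and the others have capacity at least $u_*$. Therefore $\delta(S)\le|E_0|+\gamma_u+\lfloor B/u_*\rfloor=\kappa$. □

Taking $\tau=\alpha_i$ in (7) shows that $u_{ij}>B$ forces $\alpha_j-\alpha_i\le c_{ij}$. Increasing such a capacity thus leaves the optimal value unchanged, as stated in Section 3.1.

### A.2 Proof of Theorem 2

A $k$-narrow labeling is $k$-narrow on each component of $G$, and circuits for the components can be joined. We therefore assume that $G$ is connected. Write $\partial Z$ for the set of nodes of $Z$ that have a neighbor outside $Z$, so that $|\partial Z|\le\delta(Z)$.

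A set $Z\subseteq W$ is *closed in $W$* if $\delta(Y)>\delta(Z)$ whenever $Z\subsetneq Y\subseteq W$. For $T\subseteq W$, let $\operatorname{cl}_W(T)$ be a largest set among the minimizers of $\delta(Y)$ over $T\subseteq Y\subseteq W$. This set is closed in $W$, and its boundary is at most $\delta(T)$.

**Lemma 7** *Let $Z$ be closed in $W$.*

*(a) For $T\subseteq W$, we have $\delta(Z\cap T)\le\delta(T)$, strictly if $T\not\subseteq Z$.*

*(b) For $T\subseteq W'\subseteq W$, we have $\operatorname{cl}_{W'}(Z\cap T)\subseteq Z$.*

*(c) If $W\ne N$, every connected component of $Z$ is closed in $W$.*

*Proof:* Submodularity gives $\delta(Z\cap T)\le\delta(T)+\delta(Z)-\delta(Z\cup T)$. Since $Z$ is closed, (a) follows.

For (b), let $Y=\operatorname{cl}_{W'}(Z\cap T)$. If $Y\not\subseteq Z$, then (a) gives $\delta(Z\cap Y)<\delta(Y)$. As $Z\cap T\subseteq Z\cap Y\subseteq W'$, this contradicts the definition of $Y$.

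For (c), let $C$ be a component of $Z$ and let $C\subsetneq Y\subseteq W$. No road joins $C$ to $Z\setminus C$, so

$$\delta(Y)\ge\delta(Z\cap Y)=\delta(C)+\delta((Z\cap Y)\setminus C).$$

If $Y\not\subseteq Z$, the inequality is strict. Otherwise $(Z\cap Y)\setminus C$ is a nonempty proper subset of $N$, so its boundary is positive. In both cases $\delta(Y)>\delta(C)$. □

A *$p$-region* of $W$ is a nonempty connected set that is closed in $W$ and has boundary at most $p$. A *packing* is a family of disjoint $p$-regions with no road between any two of them. We use two published results.

- **Important separators** (Lokshtanov and Marx, 2013, Theorem 5 and Lemma 6). An inclusion-minimal edge set $C$ separating $v$ from $t$ in a multigraph is *important* if no $v$–$t$ separator of size at most $|C|$ leaves $v$ in a component that strictly contains its component under $C$. The important separators satisfy $\sum_C4^{-|C|}\le1$. Those of size at most $p$ can be listed in time $4^pn^{O(1)}$.

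- **Hitting sets** (Linial et al., 1997). Given $a$, $b$ and $\varepsilon$, one can construct, deterministically and in time polynomial in $ab/\varepsilon$, a subset of $\{1,\dots,a\}^b$ that meets every product set of density at least $\varepsilon$.

The next lemma is the sampling argument of Lokshtanov and Marx (2013, Lemma 10), in the form we need.

**Lemma 8** *Let $W\subsetneq N$ and $p\ge1$. Then $W$ has at most $n4^p$ $p$-regions. In time $2^{O(p)}n^{O(1)}$, one can list them and construct a nonempty list of packings with the following property. For every $Y$ closed in $W$ with $\delta(Y)\le p$, some listed packing contains all components of $Y$.*

*Proof:* Contract $N\setminus W$ to a node $t$. Let $K$ be a region and let $v\in K$. Every component of $G-K$ meets $N\setminus W$, since otherwise adding it to $K$ would lower the boundary. Thus the roads leaving $K$ form a minimal $v$–$t$ separator, which is important because $K$ is closed. Hence

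$$\sum_{K\ni v}4^{-\delta(K)}\le1\qquad\text{for every }v\in N,\tag{8}$$

where the sum is over regions. This gives the count. To list the regions, list the important separators for each $v\in W$ and test closedness by minimum cut computations.

If there are no regions, output the empty packing. Otherwise, draw an independent uniform number $x_K\in\{1,\dots,4^p\}$ for each region $K$, and select $K$ if $x_K\le4^{p-\delta(K)}$. Take the union of the selected regions. Those components of the union that are themselves regions form a packing.

Let $Y$ be as in the statement. Its components are regions by Lemma 7(c), and their boundaries sum to $\delta(Y)$. At most $p$ nodes outside $Y$ are adjacent to $Y$. The packing contains all components of $Y$ if these are all selected and no region containing one of those outside neighbors is selected.

The two requirements concern disjoint families of regions, so together they define a product set. Since $1-x\ge4^{-x}$ on $[0,1/2]$, inequality (8) shows that its density is at least $4^{-p}\cdot4^{-p}$. A hitting set with $\varepsilon=16^{-p}$ gives the required list. □

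The next lemma is a version of unbreakable decomposition for partitions of the nodes. Its proof is a reclustering argument of a familiar kind (cf. Räcke, 2002; Cygan et al., 2021). Anand et al. (2026) construct a tree decomposition in single-exponential time with the constants $2k$ and $3k$ that also appear below. We include a proof to obtain the exact form needed.

**Lemma 9** *In time $2^{O(k)}n^{O(1)}$, one can construct a binary hierarchy $\mathcal H$ that splits $N$ recursively into singletons, such that*

*(a) each nonsingleton $W\in\mathcal H$ has children $W',W''$ with $|\partial W'|\le2k$; and*

*(b) $\min\{\delta(W\cap S),\delta(W\setminus S)\}\le4k$ for all $W\in\mathcal H$ and all $S\subseteq N$ with $\delta(S)\le k$.*

*Proof:* Call a nonempty set a *block* if it is a singleton or has boundary at most $2k$. Let $W$ be a nonsingleton block, partitioned into blocks $W_1,\dots,W_s$ with $s\ge2$. Initially the parts are singletons.

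For $v\in W$, let $\omega(v)$ count the roads at $v$ that leave the part containing $v$. Set $\omega=0$ outside $W$, and extend $\omega$ additively to sets. Call $S\subseteq N$ *violating* if

$$\delta(S)\le k,\qquad\omega(S)>3k,\qquad\omega(N\setminus S)>3k.$$

*Improving the partition.* Let $S$ be violating. After complementing $S$ if necessary, at most $k$ roads leave $W$ from a node of $S$. Put $a_j=\omega(W_j\cap S)$, and let $x_j$ count the roads between $W_j\cap S$ and $W_j\setminus S$. Then $\sum_ja_j>3k$ and $\sum_jx_j\le k$. Define

$$J=\{j:a_j>x_j\},\qquad C=\bigcup_{j\in J}(W_j\cap S).$$

The set $C$ is nonempty. Make it a new part, replace $W_j$ by $W_j\setminus S$ for each $j\in J$, and discard empty parts. At least two parts remain, because $\omega(N\setminus S)>0$ implies $W\not\subseteq S$.

For $j\in J$, we have $\delta(W_j\setminus S)=\delta(W_j)-a_j+x_j<\delta(W_j)$. Singleton parts with $j\in J$ disappear. So the old parts that survive are still blocks.

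A road leaving $C$ either leaves $W$, or ends in $W\setminus S$, or ends in $W_j\cap S$ for some $j\notin J$. A road of the second kind leaves $S$ and lies inside no $W_j$ with $j\notin J$. Counting the three kinds gives

$$\delta(C)\le k+\Big(k-\sum_{j\notin J}x_j\Big)+\sum_{j\notin J}a_j\le2k,$$

so $C$ is a block. The sum of the boundaries of the parts changes by

$$\delta(C)-\sum_{j\in J}(a_j-x_j)\le2k-\sum_j(a_j-x_j)<0.$$

This sum starts below $n^2$. After at most $n^2$ improvements, no violating set remains.

*Finding a violating set.* If $\omega(N)\le6k$, there is none. Otherwise, choose a set $X_0$ of at most $6k+1$ nodes with $\omega(X_0)\ge6k+1$. Suppose that $S$ is violating. After complementing it if necessary, $X=X_0\setminus S$ has weight above $3k$. Then $\operatorname{cl}_{N\setminus X}(S)$ is also violating. By Lemma 8 with $p=k$, it is a union of members of one packing listed for $N\setminus X$.

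We therefore try every $X\subseteq X_0$ with $\omega(X)>3k$ and every packing listed for $N\setminus X$. Weights and boundaries are additive over a packing. A knapsack computation thus finds a union of members with boundary at most $k$ and weight above $3k$, if one exists. Any such union avoids $X$ and is violating. The search takes time $2^{O(k)}n^{O(1)}$.

*Building the hierarchy.* Given the final partition of $W$, split $W_j\cup\dots\cup W_s$ into $W_j$ and $W_{j+1}\cup\dots\cup W_s$, for $j=1,\dots,s-1$. Start with the block $N$ and recurse on the nonsingleton parts. The first child of every split is a block, which proves (a).

Statement (b) is immediate for $N$. Any other member $V$ of $\mathcal H$ is a union of parts of one final partition. If $\delta(S)\le k$, we may assume by symmetry that $\omega(S)\le3k$ for that partition. A road leaving $V\cap S$ either leaves $S$ or leaves a part from a node of $S$. Hence $\delta(V\cap S)\le k+\omega(S)\le4k$. □

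**Lemma 10** *If $\boldsymbol\alpha$ is $k$-narrow and $W\in\mathcal H$, there is a label $\lambda$ such that $\delta(\{i\in W:\alpha_i\ne\lambda\})\le8k$.*

*Proof:* Let $\lambda$ be the least label with $\delta(\{i\in W:\alpha_i>\lambda\})\le4k$. It exists because the greatest label qualifies. If $\lambda$ is the least element of $\Lambda$, the set $\{i\in W:\alpha_i<\lambda\}$ is empty. Otherwise, minimality gives $\delta(\{i\in W:\alpha_i\ge\lambda\})>4k$. Lemma 9(b), applied to the threshold set $\{i:\alpha_i\ge\lambda\}$, then gives $\delta(\{i\in W:\alpha_i<\lambda\})\le4k$. The two bounds add up to the claim. □

*Proof of Theorem 2:* Put $p=8k$, and write "region" for $p$-region. Compute $\mathcal H$ and apply Lemma 8 to each member other than $N$. The only region of $N$ is $N$ itself. We allow joins of several inputs, since these can be split into binary joins.

*Construction.* For each $W\in\mathcal H$, each region $Z$ of $W$ and each map $\beta:\partial Z\to\Lambda$, create a choice gate $[W,Z,\beta]$. The output is $[N,N,\emptyset]$. If $W=\{i\}$, the inputs are the atoms $(i,\lambda)$ consistent with $\beta$.

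Otherwise, let $W',W''$ be the children of $W$, and put $\Pi=\partial Z\cup(Z\cap\partial W')$. The gate has one input for each *frame*. A frame consists of

- two labels $\lambda'$ and $\lambda''$;
- one listed packing for $W'$ and one for $W''$; and
- an extension $\pi:\Pi\to\Lambda$ of $\beta$.

Fix a frame. Let $\mathcal K$ consist of the members of its two packings that are contained in $Z$. For $K\in\mathcal K$, let $W_K$ be the child containing $K$. Put

$$Z_0=Z\setminus\bigcup_{K\in\mathcal K}K,\qquad\Omega=\Pi\cup Z_0.$$

Extend $\pi$ to $\Omega$ by giving each node of $Z_0\setminus\Pi$ the label $\lambda'$ if it lies in $W'$, and $\lambda''$ otherwise. Two facts hold for every $K\in\mathcal K$.

(i) *$K\cap\Omega=K\cap\Pi\subseteq\partial K$.* A node of $\partial Z$ has a neighbor outside $Z\supseteq K$. If $K$ contains a node of $\partial W'$, then $K\subseteq W'$, and that node has a neighbor outside $W'$.

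(ii) *Every road from $K\setminus\Omega$ to $Z\setminus K$ ends in $\Omega$.* Otherwise it would join two members of $\mathcal K$ at nodes outside $\Pi$. Adjacent members come from different packings. So one end would lie in $Z\cap\partial W'\subseteq\Pi$, a contradiction.

The input for this frame is the join of the following gates.

1. The atoms $(i,\pi_i)$ for $i\in Z_0$.
2. The atoms, labeled by $\pi$, of the roads that have both ends in $\Omega$ and lie inside no member of $\mathcal K$.
3. For each $K\in\mathcal K$, a choice over the maps $\beta_K:\partial K\to\Lambda$ that agree with $\pi$ on $K\cap\Pi$. The input for $\beta_K$ joins $[W_K,K,\beta_K]$ with the atoms of the roads from $K\setminus\Omega$ to $Z\setminus K$. By (ii), $\beta_K$ and $\pi$ label both ends of these roads.

*Soundness.* We show by induction on $|W|$ that every derivation of $[W,Z,\beta]$ yields the trace of a labeling of $Z$ extending $\beta$. This is clear for singletons. Otherwise, a derivation selects a frame and maps $\beta_K$. By induction it yields, for each $K$, the trace of a labeling extending $\beta_K$. By (i), these labelings agree with $\pi$ and combine with it into one labeling of $Z$ extending $\beta$.

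Each node contributes exactly one atom. A road inside some $K$ is supplied by the gate for $K$. Any other road inside $Z$ either has both ends in $\Omega$ and appears in item 2, or, by (ii), has exactly one end outside $\Omega$ and appears once in item 3. All these atoms carry the labels of the combined labeling. This proves (a).

*Completeness.* Let $\boldsymbol\alpha$ be $k$-narrow. We show by induction on $|W|$ that, for every region $Z$ of $W$, the gate $[W,Z,\boldsymbol\alpha|_{\partial Z}]$ derives the trace of $\boldsymbol\alpha|_Z$. This is again clear for singletons.

Otherwise, let $\lambda'$ be the label given by Lemma 10 for $W'$. Put

$$T'=\{i\in W':\alpha_i\ne\lambda'\},\qquad Y'=\operatorname{cl}_{W'}(Z\cap T').$$

Lemma 7(a) and (b) give

$$\delta(Y')\le\delta(Z\cap T')\le\delta(T')\le p,\qquad Y'\subseteq Z.$$

By Lemma 8, some packing listed for $W'$ contains all components of $Y'$. Choose it, and define $\lambda''$, $T''$, $Y''$ and a packing for $W''$ in the same way. Complete the frame with $\pi=\boldsymbol\alpha|_\Pi$.

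All components of $Y'$ and $Y''$ belong to $\mathcal K$, so $Z_0$ avoids $T'\cup T''$. The extension of $\pi$ therefore agrees with $\boldsymbol\alpha$ on all of $\Omega$. For each $K\in\mathcal K$, choose $\beta_K=\boldsymbol\alpha|_{\partial K}$ and apply the induction hypothesis. The resulting derivation yields the trace of $\boldsymbol\alpha|_Z$, which proves (b).

*Size.* The hierarchy has $2n-1$ members. Each has at most $n4^p$ regions, and each region has at most $\ell^p$ boundary labelings. Each gate $[W,Z,\beta]$ has at most $\ell^{2k+2}2^{O(p)}n^{O(1)}$ frames, by Lemmas 8 and 9(a). Each frame needs $\ell^pn^{O(1)}$ gates and wires. The size and the construction time are thus $\ell^{O(k)}n^{O(1)}$. □

### A.3 Proof of Theorem 3

*Proof:* At most $\kappa$ roads have a link of positive cost, so $\Lambda$ can be listed by examining at most $2n\cdot5^\kappa$ sums. There are at most $(n+1)^2(|A|+1)$ vectors $\mathbf g$, and all coefficients have polynomial encoding length. The size and time bounds now follow from Theorem 2.

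The deletions in Section 3.3 remove exactly the derivations that use an infeasible price. By Proposition 1 and Theorem 2(b), the output survives.

Fix $\mathbf r$. Every atom has a realization of usage zero. So the first three lines of (6) have a least solution $\mathbf w^*$, obtained by processing the gates from the atoms upward and taking the largest right-hand side each time. By induction over the gates, $w^*_{v,\mathbf g}$ is the largest total value obtainable from a derivation of $v$ and realizations of its atoms with total usage at most $\mathbf g$. At a join, this holds because two usages sum to at most $\mathbf g$ exactly when they are bounded by $\mathbf g'$ and $\mathbf g-\mathbf g'$ for some $\mathbf g'$.

By Theorem 2(a), a derivation of the output yields the trace of a feasible price vector $\boldsymbol\alpha$. Each node and each road occurs once. Realizations of total usage at most $\boldsymbol\gamma$ therefore correspond exactly to scenarios, and their total value is (4). Hence $w^*_{\mathrm{output},\boldsymbol\gamma}$ is the maximum of $\Phi(\boldsymbol\alpha)$ over all scenarios and all derivable $\boldsymbol\alpha$.

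This maximum is at most $\overline{\mathcal Q}(\mathbf r)$ by duality. For a worst scenario, Proposition 1 gives an optimal $\kappa$-narrow price vector, which is derivable by Theorem 2(b). Thus $w^*_{\mathrm{output},\boldsymbol\gamma}=\overline{\mathcal Q}(\mathbf r)$. Every solution of (6) satisfies $\mathbf w\ge\mathbf w^*$, so (6) is feasible exactly when $\theta\ge\overline{\mathcal Q}(\mathbf r)$. □

### A.4 Proof of Proposition 5

We use the factorization method of Yannakakis (1991) with the matrix $\big((1-\mathbf a^T\mathbf x)^2\big)_{\mathbf a,\mathbf x\in\{0,1\}^s}$ used by Fiorini et al. (2015). By the covering bound of Kaibel and Weltge (2015), this matrix is not a sum of fewer than $(3/2)^s$ nonnegative matrices of rank one.

*Proof:* Let $H$ have vertices $v_1,\bar v_1,\dots,v_s,\bar v_s$, with all pairs adjacent except the pairs $v_i\bar v_i$. It has $4\binom s2$ edges. The network consists of these vertices, a hub $o$, and one node for each edge of $H$. Each edge node has two-way roads to its two ends and to $o$.

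Set $q=1$, and $h_i=0$ and $\rho_i=1$ at every node. The demand is zero at $o$ and $s+1$ elsewhere, so $B=(s+1)(n-1)$. Let $M_i=R=(2s+4)n$. Every link has $u^L=0$ and $u^M=u^U=B+1$. Let $\gamma_u=3\binom s2$, so that $\kappa=\gamma_u$.

Consider a set $S$ with $o\notin S$ and $\delta(S)\le\kappa$, and let $T=S\cap V(H)$. Each edge of $H$ that meets $T$ contributes at least one of its three roads to the cut. Hence $H-T$ has at least $\binom s2$ edges, and $|T|\le s$.

If $|T|=s$, then $H-T$ is a clique, so $T$ contains exactly one vertex of each pair $v_i,\bar v_i$. Exactly $\kappa$ edges then meet $T$. Each must contribute exactly one road, and the other edges none. This forces an edge node to lie in $S$ exactly when both of its ends do. Denote this set by $S_{\mathbf x}$, where $\mathbf x\in\{0,1\}^s$ records which $v_i$ lie in $T$.

Every $S_{\mathbf x}$ has boundary $\kappa$, so some scenario destroys all links entering it. Therefore

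$$\theta\ge\sum_{i\in S_{\mathbf x}}(d_i-r_i)\tag{9}$$

is valid for the set in the statement.

For $\mathbf a\in\{0,1\}^s$, define $\mathbf r^{\mathbf a}$ through the net demands $d_i-r_i$. They equal $s+a_i$ at $v_i$, $s$ at $\bar v_i$, $-2a_ia_j$ at the edge node $v_iv_j$, and zero at the other edge nodes. These inventories lie in $[0,s+3]$. The hub receives the remainder, which exceeds $B$. The net demand of $S_{\mathbf x}$ is

$$s^2+\sum_ia_ix_i-2\sum_{i<j}a_ia_jx_ix_j=s^2+1-(1-\mathbf a^T\mathbf x)^2.$$

A set containing $o$ has negative net demand. A set with $|T|<s$ has net demand at most $(s-1)(s+1)$. Proposition 1 thus gives $\overline{\mathcal Q}(\mathbf r^{\mathbf a})\le s^2+1$. So $(\mathbf r^{\mathbf a},s^2+1)$ lies in the set in the statement, and its slack in (9) is $(1-\mathbf a^T\mathbf x)^2$.

Suppose that a system with $\sigma$ inequalities projects onto this set, and lift each of these points to a solution. By Farkas' lemma, on the solutions of the system, the slack of (9) is a nonnegative combination of the $\sigma$ slacks and the constant one. The coefficients depend only on $\mathbf x$. The matrix is therefore a sum of at most $\sigma+1$ nonnegative matrices of rank one, and $\sigma+1\ge(3/2)^s$. □

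### A.5 Proof of Proposition 6

*Proof:* Under these assumptions, $\mathcal Q=(\min_iq_i^-)\big(\sum_id_i-\sum_i\rho_ir_i\big)^+$ (Ni et al., 2018, Appendix A.5). It therefore suffices to maximize $\min_{\boldsymbol\rho\in P}\sum_i\rho_ir_i$.

The downward deviations $\eta_i=(\rho_i^M-\nu)^+/\Delta_i$ lie in $[0,1]$ and sum to at most $\gamma_\rho$. They make every $\rho_i$ at most $\nu$, so no plan guarantees more than $\nu R$. If $\nu=\max_i\rho_i^L$, the stated plan attains this bound.

Otherwise, let $I=\{i:\rho_i^M\ge\nu\}$, which is nonempty because $\nu\le\max_i\rho_i^M$. By continuity and the minimality of $\nu$, we have $\sum_{i\in I}(\rho_i^M-\nu)/\Delta_i=\gamma_\rho$. The stated plan has $r_i=\mu/\Delta_i$ on $I$ for a constant $\mu$. Any admissible deviation reduces its usable inventory by at most $\mu\gamma_\rho$. It thus retains at least

$$\mu\sum_{i\in I}\frac{\rho_i^M}{\Delta_i}-\mu\gamma_\rho=\mu\sum_{i\in I}\frac{\nu}{\Delta_i}=\nu R.\qquad\square$$

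## References

[1] Anand, A., Kipouridis, E., and Węgrzycki, K. (2026). Counting over Unbreakable Decompositions: A Single-Exponential Parameterized Algorithm for Minimum Bisection. arXiv:2611.08202.

[2] Ardestani-Jaafari, A. and Delage, E. (2016). Robust Optimization of Sums of Piecewise Linear Functions with Application to Inventory Problems. *Operations Research*, **64(2)**, 474–494.

[3] Atamtürk, A. and Zhang, M. (2007). Two-Stage Robust Network Flow and Design Under Demand Uncertainty. *Operations Research*, **55(4)**, 662–673.

[4] Cygan, M., Komosa, P., Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S., and Wahlström, M. (2021). Randomized Contractions Meet Lean Decompositions. *ACM Transactions on Algorithms*, **17(1)**.

[5] Cygan, M., Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2019). Minimum Bisection Is Fixed-Parameter Tractable. *SIAM Journal on Computing*, **48(2)**, 417–450.

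[6] Darwiche, A. (2001). Decomposable Negation Normal Form. *Journal of the ACM*, **48(4)**, 608–647.

[7] El Housni, O. and Goyal, V. (2021). On the Optimality of Affine Policies for Budgeted Uncertainty Sets. *Mathematics of Operations Research*, **46(2)**, 674–711.

[8] Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., and de Wolf, R. (2015). Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *Journal of the ACM*, **62(2)**.

[9] Kaibel, V. and Weltge, S. (2015). A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially. *Discrete & Computational Geometry*, **53(2)**, 397–401.

[10] Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., and Tambe, M. (2009). Computing Optimal Randomized Resource Allocations for Massive Security Games. *Proceedings of AAMAS*, 689–696.

[11] Kumabe, S. (2026). Single-Exponential FPT Algorithms for Minimum Bisection and Matching Cut via a New Unbreakable Decomposition. arXiv:2611.05982.

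[12] Linial, N., Luby, M., Saks, M., and Zuckerman, D. (1997). Efficient Construction of a Small Hitting Set for Combinatorial Rectangles in High Dimension. *Combinatorica*, **17(2)**, 215–234.

[13] Lokshtanov, D. and Marx, D. (2013). Clustering with Local Restrictions. *Information and Computation*, **222**, 278–292. Statement numbers follow arXiv:1711.03885.

[14] Martin, R.K., Rardin, R.L., and Campbell, B.A. (1990). Polyhedral Characterization of Discrete Dynamic Programming. *Operations Research*, **38(1)**, 127–138.

[15] Marx, D. (2006). Parameterized Graph Separation Problems. *Theoretical Computer Science*, **351(3)**, 394–406.

[16] Marx, D. and Razgon, I. (2014). Fixed-Parameter Tractability of Multicut Parameterized by the Size of the Cutset. *SIAM Journal on Computing*, **43(2)**, 355–388.

[17] Ni, W., Shu, J., and Song, M. (2018). Location and Emergency Inventory Pre-Positioning for Disaster Response Operations: Min-Max Robust Model and a Case Study of Yushu Earthquake. *Production and Operations Management*, **27(1)**, 160–183. Statement numbers follow the manuscript dated March 26, 2021.

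[18] Räcke, H. (2002). Minimizing Congestion in General Networks. *Proceedings of FOCS*, 43–52.

[19] Simchi-Levi, D., Trichakis, N., and Zhang, P.Y. (2019). Designing Response Supply Chain Against Bioattacks. *Operations Research*, **67(5)**, 1246–1268.

[20] Yannakakis, M. (1991). Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences*, **43(3)**, 441–466.

[21] Zeng, B. and Zhao, L. (2013). Solving Two-Stage Robust Optimization Problems Using a Column-and-Constraint Generation Method. *Operations Research Letters*, **41(5)**, 457–461.
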